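# FROM STRENGTH TO NEAR OPTIMALITY: COVERING PROBLEMS WITH BOUNDED HEREDITARY STRENGTH AND LARGE DEMANDS

Claude

*Autonomous unpublished manuscript*

Bertsimas and Teo showed that valid inequalities of strength $\lambda$ yield a $\lambda$-approximation algorithm for a covering problem. We consider 0–1 matrices for which such an inequality exists for every 0–1 right-hand side. The inequalities need not be computable, and they need not follow from the linear programming (LP) relaxation. Suppose that all positive demands exceed a threshold of order $\lambda^4\epsilon^{-2}\ln^4(\lambda/\epsilon)$. Then a randomized polynomial algorithm attains the ratio $1+O(\epsilon)$ when the variables are nonnegative integers. For 0–1 variables it attains this ratio against the LP with slightly larger demands. For arbitrary integer demands it is within $O(\lambda^4\ln^4 2\lambda)$ of the LP value. No bound depends on the size of the matrix or on the largest demand. The results for large demands remain true when $\lambda$ is replaced by the hereditary integrality gap, which determines the necessary threshold up to a polynomial.

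---

Many primal-dual approximation algorithms have one proof in common. Each stage uses a valid inequality that no minimal solution exceeds by more than a factor $\lambda$, called its **strength**. The main theorem of Bertsimas and Teo (1998, Theorem 1) says that the output then costs at most $\lambda$ times the integer optimum. If the inequalities are **redundant**, that is, implied by the LP relaxation, the bound also holds against the LP value.

The theorem is least effective for large right-hand sides. The strength can then be unbounded even if it equals one for every 0–1 right-hand side. The multiphase version (their Theorem 16) gives the ratio $\lambda(1+\frac12+\dots+\frac1{b_{\max}})$ with redundant inequalities and $\lambda b_{\max}$ with general ones. Both ratios grow with the demands, and both require a routine that produces the inequalities.

Later work related the method to local ratio (Bar-Yehuda and Rawitz 2005) and found better inequalities for particular problems, as in Nutov and Koren (2026). Randomized rounding gives the ratio $1+\epsilon$ for integer variables once the demands are of order $\epsilon^{-2}$ times the logarithm of the number of rows, or of the largest column sum (Raghavan and Thompson 1987, Kolliopoulos and Young 2005, Srinivasan 2006). Constant ratios for set cover and multicover are known for matrices of low shallow-cell complexity (Chekuri et al. 2009, Varadarajan 2010, Chan et al. 2012, Bansal and Pruhs 2012). Bounded strength does not imply that condition, as vertex cover in complete graphs shows. Closest in spirit is Pálvölgyi (2026), who bounds the weighted set covering gap of a hereditary family in terms of a coloring parameter.

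We assume that the matrix is 0–1 and that every subset of its rows admits a valid inequality of strength at most $\lambda$. Our contributions are the following.

1. Once the demands exceed a threshold that depends only on $\lambda$ and $\epsilon$, the ratio $\lambda$ improves to $1+O(\epsilon)$. With 0–1 variables the comparison is with slightly larger demands, and we show that some such allowance is necessary.
2. The redundancy assumption can be dropped at a polynomial loss. Arbitrary valid inequalities of strength $\lambda$ force an integrality gap of $O(\lambda^4\ln^4 2\lambda)$ for all integer demands and nonnegative costs. Our algorithm attains this bound without constructing any inequality.
3. The first result extends to all 0–1 matrices of bounded hereditary integrality gap, and this condition is necessary.

Our algorithm is randomized and its constants are large. For unit demands, with the inequalities at hand, the original ratio $\lambda$ against the integer optimum remains better. Our assumption excludes the network design examples of Bertsimas and Teo, whose rows cannot be deleted freely.

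Section 1 gives the algorithm and derives its guarantee from a sampling theorem. Section 2 proves that theorem. Section 3 treats the hereditary integrality gap and some applications.

## 1. ROUNDING FRAMEWORK FOR COVERING PROBLEMS

We study feasible problems of the form

$$(IP)\qquad \min\{cx:\ Ax\ge b,\ x\in\{0,1\}^n\},$$

where $A$ is a nonzero 0–1 matrix, $b$ is integral and $c\ge0$. We identify row $i$ with its support $R_i\subseteq N=\{1,\dots,n\}$, and write $p(S)=\sum_{j\in S}p_j$. Let $Z(b)$ be the LP value over $0\le x\le1$, and let $Z^\infty(b)$ be the LP value over $x\ge0$.

For $S\subseteq N$, the *residual LP* is

$$Z_S=\min\{cx:\ x(R_i)\ge b_i-|R_i\cap S|\ \ \forall i,\quad 0\le x\le 1,\quad x_j=0\ \ \forall j\in S\}.$$

For $p\in[0,1]^n$, a *$p$-sample* contains each $j$ independently with probability $p_j$.

The algorithm samples once from a starting vector. It then repairs the sample by iterated randomized rounding, trying every rounding rate that is a power of two.

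**Sample-and-repair Algorithm $\mathcal{SR}$**

- Input: $A,b,c$ and a starting vector $p\in[0,1]^n$.
- Output: a feasible solution of $(IP)$, of cost $Z_H$.

*Step 1.* **Sampling:** Draw a $p$-sample $U$. Perform Steps 2 and 3 for each $t=1,2,4,\dots,2^{\lceil\log_2n\rceil}$, starting each time from $S=U$.

*Step 2.* **Repair:** Repeat $\lceil\log_2n\rceil$ times: find an optimal solution $x$ of the residual LP, and add each $j$ to $S$ independently with probability $\min(1,tx_j)$.

*Step 3.* **Completion:** Solve the residual LP once more and add every $j$ with $x_j\ge1/n$.

*Step 4.* Return the cheapest set obtained.

The variables ignored in Step 3 sum to less than one. Since $b$ is integral, every run ends with a feasible set.

A *cover* of a family of rows is a set of columns that meets each of them. An inequality $\alpha x\ge\beta$, with $\alpha\ge0$ and $\beta>0$, is *valid* if all covers satisfy it. Its *strength* is the maximum of $\alpha(X)/\beta$ over the minimal covers $X$.

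**Definition 1.** The *hereditary strength* $\lambda=\lambda(A)$ is the least number such that every nonempty family of nonzero rows of $A$ has a valid inequality of strength at most $\lambda$.

Fixing a variable to one in a set covering problem only deletes rows. Thus Definition 1 is the hypothesis of Bertsimas and Teo's Theorem 1(a), imposed for every 0–1 right-hand side. We have $1\le\lambda\le n$. Duplicating a column does not increase $\lambda$, since a minimal cover uses at most one copy.

For $0<\epsilon\le1/2$ put

$$B(\lambda,\epsilon)=C\lambda^4\epsilon^{-2}\ln^4(\lambda/\epsilon),$$

where $C$ is a sufficiently large absolute constant.

**Theorem 1.** *Let $A$ be a 0–1 matrix of hereditary strength $\lambda$, let $b$ be integral, let $c\ge0$, and let $0<\epsilon\le 1/2$.*

*(a) Started from $p=0$, Algorithm $\mathcal{SR}$ satisfies*
$$E[Z_H]\le5B(\lambda,\tfrac12)\,Z(b)=O(\lambda^4\ln^42\lambda)\,Z(b).$$

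*(b) Suppose that every positive $b_i$ is at least $B(\lambda,\epsilon)$ and that the LP with demands $b/(1-\epsilon)$ is feasible. Started from an optimal solution of that LP, the algorithm satisfies*
$$E[Z_H]\le(1+\epsilon)\,Z\big(b/(1-\epsilon)\big).$$

*(c) Suppose that every positive $b_i$ is at least $B(\lambda,\epsilon)$ and that the variables range over all nonnegative integers. If the problem is feasible, a solution of expected cost at most $\frac{1+\epsilon}{1-\epsilon}Z^\infty(b)$ can be found in time polynomial in the input size and $1/\epsilon$.*

A sample may leave many rows unsatisfied. The next theorem, proved in Section 2, shows that it is nevertheless cheap to repair them fractionally.

**Theorem 2.** *Let $A$ have hereditary strength $\lambda$, let $0<\epsilon\le1/2$ and $B=B(\lambda,\epsilon)$, let $c\ge 0$, and let $U$ be a $p$-sample. There is a vector $z=z(U)\in[0,1]^n$, vanishing on $U$ and outside the support of $p$, such that $E[cz]\le cp/B^2$ and*
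$$|R\cap U|+z(R)\ge(1-\epsilon)p(R)\quad\text{for every row $R$ with } p(R)\ge B.$$

**Proof of Theorem 1.** Put $B_0=B(\lambda,\frac12)\ge4$. We first show that, given $U$, one of the runs adds columns of expected cost at most $5B_0Z_U$. With $U=\emptyset$ this is (a).

If $B_0>n$, take the largest $t$. Its first round reaches feasibility at expected cost at most $tZ_U\le2B_0Z_U$, and later additions cost nothing.

Otherwise take the run with $B_0\le t<2B_0$. In one round of Step 2, let $L=\{j:tx_j\ge1\}$ and $b_i'=b_i-|R_i\cap(S\cup L)|$. Let $p'$ equal $tx$ outside $L$ and zero on $L$. Since $x\le1$, we have $p'(R_i)\ge tb_i'$. Hence every row with $b_i'>0$ satisfies $p'(R_i)\ge B_0$ and $p'(R_i)/2\ge b_i'$.

By Theorem 2 with $\epsilon=1/2$, the next residual LP has expected value at most $tZ_S/B_0^2\le Z_S/2$. In expectation, Step 2 therefore costs at most $2tZ_U$, and Step 3 costs at most $n\cdot Z_U/n$. The total is at most $5B_0Z_U$.

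Now let $B=B(\lambda,\epsilon)$ and suppose that

$$(1-\epsilon)Ap\ge b,\qquad p(R_i)\ge B\ \text{ whenever } b_i>0. \tag{1}$$

Theorem 2 gives $E[Z_U]\le cp/B^2$. Since $B\ge\max(B_0,5/\epsilon)$,

$$E[Z_H]\le(1+5B_0/B^2)\,cp\le(1+\epsilon)\,cp. \tag{2}$$

This proves (b).

For (c), let $x$ attain $Z^\infty(b)$, and put $\bar p=x/(1-\epsilon)$ and $T=\lceil B(n,\epsilon)\rceil$. Buy $f_j=\max(0,\lfloor\bar p_j\rfloor-T)$ units of column $j$. Replace that column by $T+1$ copies, each with starting value $(\bar p_j-f_j)/(T+1)\le1$.

A row containing a column with $f_j>0$ retains mass at least $T\ge B$, and the other rows retain all their mass. Hence (1) holds for the demands $b-Af$. By (2), the total expected cost is at most $(1+\epsilon)c\bar p$. □

### 1.1. Lower Bounds on the Strength and on the Threshold

All our lower bounds on strength come from one comparison.

**Lemma 1.** *Let $X$ be a random minimal solution and $Y$ a random feasible solution of a 0–1 covering problem. If $\Pr[j\in Y]\le\Pr[j\in X]/\Lambda$ for all $j$, then every valid inequality has strength at least $\Lambda$.*

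**Proof.** If $\alpha x\ge\beta$ has strength $\sigma$, then $\beta\le E\,\alpha(Y)\le E\,\alpha(X)/\Lambda\le\sigma\beta/\Lambda$. □

**Remark 1.** Part (a) cannot be obtained by bounding the strength of $(IP)$ itself. Take disjoint sets $P,Q$ with $|P|=k^2$ and $|Q|=k$. Give each row $Q\cup\{j\}$, $j\in P$, demand one, and give the row $P\cup Q$ demand $k$. In any subfamily a smallest row has strength one, so $\lambda=1$. For these demands, however, both $P$ and $Q$ are minimal solutions, and one element of $Q$ together with any $k-1$ elements of $P$ is feasible. By Lemma 1 every valid inequality has strength at least $k/2$.

**Remark 2.** Let the rows be all $f$-subsets of $N$, so that $\lambda\le f$. Take unit costs, integer variables and demands $kf+1$. In a feasible solution at most $f-1$ variables are at most $k$, so the integrality gap tends to $1+(f-1)/(kf+1)$ as $n$ grows. Thus the ratio in (a) must grow at least linearly in $\lambda$, and the threshold in (c) at least as $(\lambda-1)/\epsilon$.

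**Remark 3.** In (b), one cannot compare with $Z(b)$. Add to any matrix $k-1$ all-one columns of cost zero. Giving them the coefficient $\beta$ shows that $\lambda$ does not increase. The 0–1 problem with demands $k$ is then the original problem with demands one, and it has the same integrality gap.

## 2. STRENGTH AND THE STRUCTURE OF ROWS

A union bound over the rows would introduce the size of the matrix. We avoid it by attaching to each column a short list of reference rows. We show that a typical row is almost covered by a few reference rows taken from the lists of its own columns. It then suffices to control the sample inside those reference rows.

Approximating sets by pieces from a small family goes back to the Mnets of Mustafa and Ray (2017). The new point is that bounded strength forces such a structure.

### 2.1. Samples Inside a Single Row

A set of columns is *shattered* if each of its subsets is its intersection with some row. The *VC dimension* of $A$ is the largest size of a shattered set.

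**Lemma 2.** *The VC dimension of $A$ is at most $d=\lfloor5\lambda\rfloor$.*

**Proof.** Let $P\cup Q$ be shattered, where $P$ and $Q$ are disjoint $k$-sets. Choose rows whose traces on it are $Q\cup\{j\}$ for $j\in P$ and $P\cup\{j\}$ for $j\in Q$. Both $P$ and $Q$ are minimal covers of these rows. Every pair with one element in each of $P,Q$ is a cover. Lemma 1 gives $k/2\le\lambda$, so the dimension is at most $4\lambda+1$. □

We use two classical facts about families of VC dimension at most $d$.

- They have at most $(g+1)^d$ traces on any $g$ points (Sauer 1972).
- Fix a probability measure and $0<\delta\le1$. A subfamily whose pairwise symmetric differences have measure greater than $\delta$ has at most $e(d+1)(2e/\delta)^d$ members (Haussler 1995).

Fix $0<\eta<1$ and an integer $s\ge2$. For a row $R'$ define

$$D(R',U)=\max_H\big\{(1-\eta)p(H)-(1+\eta)|U\cap H|\big\}.$$

Here $H$ ranges over the sets $(R'\cap R^0)\setminus(R^1\cup\dots\cup R^a)$, where $0\le a<s$ and $R^0,\dots,R^a$ are rows. The empty set is among them, so $D\ge0$.

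**Lemma 3.** *If $p(R')\le M$ and $U$ is a $p$-sample, then $E\,e^{2\eta D(R',U)}\le s(2M+sd)^{sd}$.*

**Proof.** We use the symmetrization of Vapnik and Chervonenkis (1971). Let $U'$ be an independent $p$-sample. By Jensen's inequality, the expectation does not decrease if $p(H)$ is replaced by $|U'\cap H|$.

Condition on $U\cup U'$ and $U\cap U'$, and bound the exponential of the maximum by a sum over the distinct traces of the sets $H$ on $U\cup U'$. In each term, an element of $H\cap U\cap U'$ contributes a factor below one. Each element of $H$ lying in just one sample contributes an independent factor with mean $e^{-2\eta^2}\cosh2\eta\le1$. Thus each term has mean at most one.

There are at most $s(g+1)^{sd}$ terms, where $g=|R'\cap(U\cup U')|$. The variable $g$ is a sum of independent indicators and has mean at most $2M$. Hence $E[g\phi(g)]\le2M\,E\phi(g+1)$ for nonnegative nondecreasing $\phi$. Applying this $k$ times gives $E(g+1)^k\le(2M+k)^k$. □

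### 2.2. Neighborhoods of Columns

Let $K$ be the least integer, at least 10, with

$$K>10^4\lambda(1+6\ln K). \tag{3}$$

Then $K=O(\lambda\ln2\lambda)$. Put

$$\zeta=\tfrac12\,4^{-K},\qquad \tau=\frac{\zeta}{K\,(K2^{K+2}/\eta)^K}.$$

**Theorem 3.** *Let $p\in[0,1]^n$ and $M\ge1$. Let $(R,S)$ be a random pair consisting of a row $R$ and a subset $S\subseteq R$, with $p(R)\le M$ and $p(S)\ge\eta M$. Given the pair, draw $j_1,j_2,\dots$ independently from $S$ with probabilities proportional to $p$. There are nonrandom sets $\Gamma_j$, $j\in N$, such that*

$$p(\Gamma_j)\le M/\tau\quad\text{and}\quad\Pr[j_2\in\Gamma_{j_1}]\ge\frac1{8K}.$$

**Proof.** Let $\nu_j=\Pr[j_1=j]$. If $\nu_j=0$, let $\Gamma_j=\emptyset$. Otherwise let

$$\Gamma_j=\{v:\ \Pr[v\in R\mid j_1=j]\ge\tau\}.$$

In this case $j\in\Gamma_j$ and $\tau p(\Gamma_j)\le M$. Suppose that $\Pr[j_2\in\Gamma_{j_1}]<1/(8K)$. We construct a family of rows that contradicts Definition 1.

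*Step 1: Light tuples.* Call $J=(j_1,\dots,j_K)$ *light* if $j_{a'}\notin\Gamma_{j_a}$ for all $a\ne a'$. The entries of a light tuple are distinct.

Among $2K$ draws, the expected number of ordered pairs that violate this condition is less than $K/2$. With probability at least $1/2$ there are at most $K$ such pairs, and then some $K$ of the draws form a light tuple. There are at most $4^K$ choices of positions, so $\mu:=\Pr[J\text{ is light}]\ge\zeta$.

Put $\mu_j=\Pr[j_1=j,\ J\text{ is light}]$ and $u_j=\mu_j+\zeta\nu_j$. Then

$$\sum_ju_j\le2\mu. \tag{4}$$

*Step 2: Random covers.* Let $q_j=p_j/(2M)$ and let $G$ be a $q$-sample. Given $G$, choose independent uniformly random subsets $W$ and $X_{a,h}$ of $G$, for $1\le a,h\le K$. The set $W$ is needed only in Section 3.

A *triple* $(R,J,\mathbf h)$ consists of a possible value of $(R,J)$ with $J$ light, and a vector $\mathbf h\in\{1,\dots,K\}^K$. It is *realized* if

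- $R\cap G=\{j_1,\dots,j_K\}$ and $R\cap W=\emptyset$;
- $R\cap X_{a,h_a}=\{j_a\}$ for every $a$; and
- $R$ meets all $K^2$ sets $X_{a,h}$.

Let $\psi_J=2^{-K(K+1)}\prod_aq_{j_a}$. We have $q(R)\le1/2$ and $(1-2^{-K})^{K^2-K}\ge1/2$, so a triple is realized with probability at least $\psi_J/4$.

Give a realized triple the weight $\Pr[R,J]\,K^{-K}/\psi_J$, and let $\Omega$ be the total weight of the realized triples. Then

$$E\,\Omega\ge\mu/4. \tag{5}$$

*Step 3: Second moments.* Let $\omega_j(a,h)$ be the total weight of the realized triples with $j_a=j$ and $h_a=h$. This defines a vector $\omega_j$ with $K^2$ coordinates. We claim that, if $q_j>0$,

$$E\|\omega_j\|_2^2\le16u_j^2/q_j. \tag{6}$$

Fix $(a,h)$ and two triples $(R,J,\mathbf h)$ and $(R',J',\mathbf h')$ with $j_a=j_a'=j$ and $h_a=h_a'=h$. Realizing a triple requires each entry of its tuple to lie in $G$, and it prescribes that entry's membership in $K+1$ of the random subsets. If $\mathbf h$ and $\mathbf h'$ agree in $o$ places, then the two triples share $o+1$ of these subsets.

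Let $F(v)=2^{K+1}/q_v$ if $v$ is an entry of $J$ other than $j$, and let $F(v)=1$ otherwise. Keeping only the conditions just listed, we obtain

$$\Pr[\text{both are realized}]\le\psi_J\psi_{J'}\,\frac{2^{o+1}}{q_j}\prod_{a'\ne a}F(j'_{a'}).$$

Averaged over the free coordinates of $\mathbf h$ and $\mathbf h'$, the factor $2^{o+1}$ equals $4(1+1/K)^{K-1}\le16$.

Next fix the light tuple $J$, and draw $(R',S',J')$ conditionally on $j'_a=j$. The product equals one unless $R'$ contains another entry of $J$. Those entries lie outside $\Gamma_j$, so this event has probability at most $K\tau$.

Given $(R',S')$, the remaining entries of $J'$ are independent, and each equals $v$ with probability at most $p_v/(\eta M)=2q_v/\eta$. Each factor of the product therefore has conditional mean at most $K2^{K+2}/\eta$. Consequently

$$\sum_{\substack{(R',J'):\ J'\text{ light}\\ j'_a=j}}\Pr[R',J']\prod_{a'\neq a}F(j'_{a'})\le\mu_j+\nu_jK\tau(K2^{K+2}/\eta)^K=u_j.$$

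Summing over $(R,J)$ gives $E\,\omega_j(a,h)^2\le16\mu_ju_j/(K^2q_j)$, which proves (6).

The vector $\omega_j$ vanishes unless $j\in G$. By the Cauchy–Schwarz inequality, $E\|\omega_j\|_2\le(q_jE\|\omega_j\|_2^2)^{1/2}\le4u_j$. By (4) and (5), we may therefore fix an outcome with

$$\Omega>0,\qquad\sum_j\|\omega_j\|_2\le32\,\Omega. \tag{7}$$

*Step 4: Cleaning.* Start with $V=G$. A realized triple is *alive* while more than $K/2$ entries of its tuple lie in $V$. An index $(a,h)$ is *active* for $j$ if some alive triple has $j_a=j$ and $h_a=h$. As long as some $j\in V$ has fewer than $10^{-4}K^2$ active indices, remove it from $V$.

When $j$ is removed, the alive triples containing it have total weight at most $(K/100)\|\omega_j\|_2$, again by Cauchy–Schwarz. A triple dies only after being counted in this way at least $K/2$ times. By (7), the dead triples have total weight at most

$$\frac2K\cdot\frac K{100}\cdot32\,\Omega<\Omega.$$

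Hence the final set $V$ is nonempty.

*Step 5: A family of large strength.* For each $j\in V$ and each index active for $j$, select the row of one alive triple that makes the index active. We say that $j$ *owns* this row. Let $\mathcal I$ be the family of selected rows. Each of them has more than $K/2$ elements in $V$, and each $j$ owns at most $K^2$ of them.

Every $X_{a,h}$ covers $\mathcal I$. Choose one uniformly at random and reduce it to a minimal cover $X$ of $\mathcal I$. If $(a,h)$ is active for $j$, some row of $\mathcal I$ meets $X_{a,h}$ only in $j$, so $j$ survives the reduction. Thus $\Pr[j\in X]\ge10^{-4}$ for all $j\in V$.

To form a second cover $Y\subseteq V$, pick each element of $V$ independently with probability $(6\ln K)/K$, and then add the owners of all missed rows. For $j\in V$,

$$\Pr[j\in Y]\le\frac{6\ln K}K+K^2e^{-3\ln K}=\frac{1+6\ln K}K.$$

By Lemma 1, every valid inequality for $\mathcal I$ has strength at least $10^{-4}K/(1+6\ln K)$. By (3) this exceeds $\lambda$, a contradiction. □

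**Remark 4.** An inequality may concentrate on a few exceptional columns, so Step 5 needs its estimates at every column of $V$. The cleaning can achieve this because one realized row certifies the need for each of its $K$ entries, in $K$ different covers.

### 2.3. Proof of the Sampling Theorem

**Proof of Theorem 2.** If $cp=0$, take all unsampled columns in the support of $p$. So assume $cp>0$, and put $\eta=\epsilon/9$.

For $M\ge B$, let $\mathcal R_M$ be the family of rows with $M/2<p(R)\le M$. Let $g_M(U)$ be the least cost of a vector $z\in[0,1]^n$, supported on the unsampled part of the support of $p$, that satisfies the required inequalities for $\mathcal R_M$. Such vectors exist because $p\le1$. We prove that

$$E\,g_M(U)\le cp/M^3. \tag{8}$$

The coordinatewise maximum of the optimal vectors for $M=B,2B,4B,\dots$ then has expected cost at most $2cp/B^3\le cp/B^2$, as required.

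*Step 1: A random deficient row.* Suppose that (8) fails. Let $y=y(U)\ge0$ be optimal dual multipliers for the rows in $\mathcal R_M$, and let $\ell_j=\sum_{R\ni j}y_R$. By LP duality,

$$g_M(U)=\sum_Ry_R\big((1-\epsilon)p(R)-|R\cap U|\big)-\sum_{j\notin U,\ p_j>0}(\ell_j-c_j)^+.$$

Let $O=O(U)=\{j:\ p_j>0,\ \ell_j>c_j/\eta\}$. On this set $\ell_j-c_j\ge(1-\eta)\ell_j$, so

$$g_M(U)\le\sum_Ry_R\big((1-\epsilon)p(R)-(1-\eta)|R\cap(U\cup O)|\big).$$

In particular $\bar y:=E\sum_Ry_R>cp/M^4$. Define a joint law $\mathbb Q$ for the sample and a row by

$$\mathbb Q(U=u,\,R)=\Pr[U=u]\,y_R(u)/\bar y.$$

Then

$$(1-\eta)E_{\mathbb Q}|R\cap(U\cup O)|<(1-\epsilon)E_{\mathbb Q}\,p(R). \tag{9}$$

Moreover, whenever $p_j>0$,

$$\mathbb Q(U=u,\ j\in R\setminus O)\le\Pr[U=u]\,c_j/(\eta\bar y). \tag{10}$$

*Step 2: Covering the row by reference rows.* Set $S_0=R\setminus O$ and $s=\lceil16K\ln(1/\eta)\rceil$. For $a=1,\dots,s$, stage $a$ is *performed* if $p(S_{a-1})\ge\eta M$. Otherwise we set $S_a=S_{a-1}$. We continue to write $\mathbb Q$ for the law that includes the random choices below.

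Suppose that stage $a$ is performed with positive probability. Restrict the law of $(R,S_{a-1})$ to this event, reweight it in proportion to $p(S_{a-1})$, and apply Theorem 3. This gives nonrandom sets $\Gamma_j^a$.

For each $j$, choose a maximal list $\mathcal L_j^a\subseteq\mathcal R_M$ in which any two distinct members satisfy

$$p\big((R'\triangle R'')\cap\Gamma^a_j\big)>\frac{\eta M}{16K}.$$

Since $p(\Gamma_j^a)\le M/\tau$, Haussler's bound gives

$$|\mathcal L_j^a|\le L_0:=e(d+1)\big(32eK/(\eta\tau)\big)^d.$$

To perform the stage, draw $j_a$ from $S_{a-1}$ with probability proportional to $p$. By maximality, some $R^{(a)}\in\mathcal L^a_{j_a}$ differs from $R$ inside $\Gamma^a_{j_a}$ by mass at most $\eta M/(16K)$. Set $S_a=S_{a-1}\setminus R^{(a)}$.

Let $e_a=E_{\mathbb Q}\big[p(S_a)\,\mathbf 1\{p(S_a)\ge\eta M\}\big]$. Theorem 3 and the choice of $R^{(a)}$ give

$$e_a\le\Big(1-\frac1{8K}+\frac1{16K}\Big)e_{a-1}.$$

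Since $e_0\le M$, we have $e_s\le\eta M$, and so

$$E_{\mathbb Q}\,p(S_s)\le2\eta M. \tag{11}$$

*Step 3: The reference rows are well sampled.* Let $D_a=D(R^{(a)},U)$ if stage $a$ is performed, and let $D_a=0$ otherwise. Let $\pi_j=c_jp_j/(cp)$, so that $\sum_j\pi_j=1$.

Given the past, a column $j\in S_0$ is drawn with probability at most $p_j/(\eta M)$. By (10),

$$\mathbb Q(U=u,\text{ stage $a$ draws } j)\le\frac{M^3}{\eta^2}\,\pi_j\Pr[U=u].$$

The lists are nonrandom, so Lemma 3 applies to each of their members under the original law of $U$. Hence $E_{\mathbb Q}\,e^{2\eta D_a}\le1+e^{\Xi}$, where

$$\Xi=\ln\big(M^3\eta^{-2}L_0\,s\,(2M+sd)^{sd}\big).$$

Jensen's inequality gives $E_{\mathbb Q}D_a\le(\Xi+1)/(2\eta)$.

We have $d=O(\lambda)$, $s=O(K\ln(1/\epsilon))$ and $\ln(1/\tau)=O(K^2+K\ln(1/\epsilon))$. Therefore

$$s(\Xi+1)=O\Big(\lambda K^3\ln\tfrac1\epsilon+\lambda K^2\ln^2\tfrac1\epsilon\,\ln\tfrac{M\lambda}\epsilon\Big)=O\Big(\lambda^4\ln^3\tfrac\lambda\epsilon\,\ln\tfrac{M\lambda}{\epsilon}\Big).$$

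If $C$ is large enough, this is at most $2\eta^2M$ for every $M\ge B$. Thus

$$\sum_aE_{\mathbb Q}D_a\le\eta M. \tag{12}$$

*Step 4: The contradiction.* For each performed stage let

$$H_a=(R\cap R^{(a)})\setminus(R^{(1)}\cup\dots\cup R^{(a-1)}).$$

These sets are disjoint, and $(1+\eta)|U\cap H_a|\ge(1-\eta)p(H_a)-D_a$. The rest of $R$ consists of $S_s$ and elements of $O$. Each of the latter contributes $1\ge p_j$ to $|R\cap(U\cup O)|$. It follows that

$$(1+\eta)|R\cap(U\cup O)|\ge(1-\eta)\big(p(R)-p(S_s)\big)-\sum_aD_a.$$

Now use (11), (12), the bound $(1-\eta)^2/(1+\eta)\ge1-3\eta$, and $M<2p(R)$. We obtain

$$(1-\eta)E_{\mathbb Q}|R\cap(U\cup O)|\ge(1-3\eta)E_{\mathbb Q}\,p(R)-3\eta M\ge(1-9\eta)E_{\mathbb Q}\,p(R).$$

Since $9\eta=\epsilon$, this contradicts (9). □

## 3. EXTENSION TO MATRICES WITH BOUNDED INTEGRALITY GAP

A matrix can have a good relaxation without having inequalities of small strength. The results for large demands hold for such matrices too.

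**Definition 2.** The *hereditary gap* $\gamma=\gamma(A)$ is the least number such that, for every family of nonzero rows and every $c\ge0$, the cheapest cover costs at most $\gamma$ times the LP value.

Theorem 1(a) shows that $\gamma=O(\lambda^4\ln^42\lambda)$.

**Theorem 4.** *For every 0–1 matrix, Theorem 2 and parts (b) and (c) of Theorem 1 hold with $\gamma$ in place of $\lambda$. Conversely, let $k$ be a positive integer, and suppose that the problem with nonnegative integer variables has integrality gap at most 2 for all $c\ge0$ whenever every positive demand is at least $k$. Then $\gamma\le2k$.*

So the threshold needed for a gap of $1+O(\epsilon)$ lies between $\gamma/2$ and $B(\gamma,\epsilon)$.

We need a substitute for Steps 4 and 5 in the proof of Theorem 3. The next lemma applies the sample compression argument of Littlestone and Warmuth (1986) to one class of costs at a time. Pálvölgyi (2026) also argues through a sequence of fractional packings, for a different conclusion.

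For a vector $y\ge0$ indexed by the rows, write $|y|=\sum_Ry_R$ and $v_j(y)=\min\{c_j,\sum_{R\ni j}y_R\}$. We say that $y$ *avoids* a set if every row with $y_R>0$ is disjoint from it.

**Lemma 4.** *Let $\theta=8\gamma/K<1$, let $c\ge0$, and let $W$ be a uniformly random subset of a fixed set $G$ of columns. Then*

$$E\max_{y\text{ avoids }W}\Big\{\sum_{j\in G}v_j(y)-\frac K2|y|\Big\}\le10\,\theta\ln(e/\theta)\,c(G).$$

**Proof.** Sort $G$ by decreasing cost, and split it into consecutive classes $G_1,\dots,G_r$ of sizes $1,2,4,\dots$, the last possibly smaller. Let $P_l=G_1\cup\dots\cup G_l$, and let $C_l$ be the largest cost in $G_l$. Put $w_j=\sum_{l:\,j\in P_l}C_l$. For $l\ge2$ we have $C_l|P_l|\le4c(G_{l-1})$, so

$$w(G)=\sum_lC_l|P_l|\le5c(G).$$

The value $8/K$ on $W$ fractionally covers the rows with at least $K/8$ elements in $W$. Apply Definition 2 with costs $w$ on $W$ and prohibitive costs elsewhere. This gives a cover $Y\subseteq W$ of those rows with $w(Y)\le\theta w(G)$. Write $Y_l=Y\cap P_l$.

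For $0\le l\le r$, let $\Phi_l$ be the maximum of

$$F_l(y)=4\sum_{j\in W\cap P_l}v_j(y)+\sum_{j\in G\setminus P_l}v_j(y)-\frac K2|y|$$

over the vectors $y$ that avoid $Y_l\cup(W\setminus P_l)$. We must bound $E\Phi_0$. Rows disjoint from $Y$ have fewer than $K/8$ elements in $W$, so $\Phi_r\le0$.

Fix $l\ge1$. For $T\subseteq P_l$, let $y^T$ maximize $F_{l-1}$ over the vectors that avoid $T\cup(W\setminus P_l)$, with ties broken by a fixed rule. Put

$$\Delta_T=F_{l-1}(y^T)-F_l(y^T)=\sum_{j\in G_l}v_j(y^T)\big(1-4\cdot\mathbf 1\{j\in W\}\big).$$

Since $Y\subseteq W$, the choice $T=Y_l$ gives $F_{l-1}(y^T)\ge\Phi_{l-1}$ and $F_l(y^T)\le\Phi_l$. Thus $\Phi_{l-1}-\Phi_l\le\Delta_{Y_l}$.

If $C_l=0$ then $\Delta_T=0$, so let $C_l>0$. For fixed $T$, the vector $y^T$ is independent of $W\cap G_l$. Since $(e^x+e^{-3x})/2\le1$ on $[0,\frac12]$, we have $E\exp(\Delta_T/(2C_l))\le1$. Hence

$$E\sum_{T\subseteq P_l}\theta^{|T|}e^{\Delta_T/(2C_l)}\le e^{\theta|P_l|}.$$

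Keeping only the term $T=Y_l$ and applying Jensen's inequality, we obtain

$$E\Delta_{Y_l}\le2C_l\big(\theta|P_l|+\ln(1/\theta)\,E|Y_l|\big).$$

Finally, sum over $l$ and use $\sum_lC_l|Y_l|=w(Y)$. This gives $E\Phi_0\le2\theta\ln(e/\theta)\,w(G)$. □

**Proof of Theorem 4.** Like $\lambda$, the parameter $\gamma$ lies between 1 and $n$ and does not increase when a column is duplicated. Apart from this, the proofs of Theorems 1 and 2 use the strength only through Lemma 2 and Theorem 3. We prove both with $\gamma$.

On a shattered set of size $2k$, take rows whose traces are all the $k$-subsets. Use unit costs on the set and prohibitive costs elsewhere. The LP value is at most 2 and the optimum is $k+1$. Hence the VC dimension is at most $5\gamma$.

For Theorem 3, take $K=\lceil10^7\gamma\rceil$. Steps 1–3 of its proof do not use the strength, so (4), (5) and (6) hold.

Let $y_R$ be the total weight of the realized triples with row $R$. Then $y$ avoids $W$, and $|y|=\Omega$. Let $\ell_j$ be the sum of the coordinates of $\omega_j$. For $j\in G$ this equals $\sum_{R\ni j}y_R$, and $\sum_j\ell_j=K\Omega$.

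For $q_j>0$ define the cost $c_j=128Ku_j/q_j$. By (6),

$$E(\ell_j-c_j)^+\le\frac{E\ell_j^2}{4c_j}\le\frac{K^2E\|\omega_j\|_2^2}{4c_j}\le\frac{Ku_j}{32}.$$

If $u_j=0$, then $\ell_j=0$ and the resulting bound is trivial. Now (4) and (5) give

$$E\Big[\sum_{j\in G}v_j(y)-\frac K2|y|\Big]\ge\frac{K\mu}8-\frac{K\mu}{16}=\frac{K\mu}{16},\qquad E\,c(G)\le256K\mu.$$

Lemma 4, applied conditionally on $G$, implies $10\,\theta\ln(e/\theta)\ge1/4096$. This is false, because $\theta\le10^{-6}$. So Theorem 3 holds.

For the converse, give demand $k$ to any family of nonzero rows and demand zero to the other rows. The support of an optimal integer solution is a cover of the family. Its cost is at most $2k$ times the value of the set covering LP. □

### 3.1. Applications

1. **Balanced matrices.** These have $\gamma=1$ (Berge 1972, Fulkerson et al. 1974). They include the totally balanced and consecutive-ones matrices studied by Bertsimas and Teo. With integer variables and arbitrary nonnegative costs, positive demands of order $\epsilon^{-2}\ln^4(1/\epsilon)$ suffice for the ratio $1+\epsilon$. If the rows can be divided into $r$ balanced matrices, then $\gamma\le r$, and the algorithm does not need to know the division.

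2. **General coefficients.** Let $A$ have entries in $[0,1]$. Following Bansal and Batra (2021), pass to the 0–1 matrix whose rows are the level sets $\{j:a_{ij}\ge\sigma\}$, $0<\sigma\le1$. Suppose that we are given an upper bound $\kappa$ on its hereditary strength or on its hereditary gap, and put $B=B(\kappa,\epsilon)$.

   For $p\in[0,1]^n$, give a level set $R$ the demand $\lfloor(1-\epsilon)p(R)\rfloor$ if $p(R)\ge B$, and zero otherwise. Each demand is at least $(1-\epsilon)p(R)-B$, and (1) holds. Applying (2) and integrating over $\sigma$, we obtain a 0–1 vector $x^H$ with

   $$E[cx^H]\le(1+\epsilon)\,cp,\qquad Ax^H\ge(1-\epsilon)Ap-B\mathbf 1.$$

## 4. CONCLUDING REMARKS AND OPEN PROBLEMS

When inequalities of bounded strength exist for every subset of the rows, they control the ordinary LP relaxation for all right-hand sides. With integer variables that relaxation becomes nearly exact as the demands grow. Three questions remain.

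1. What is the right threshold in Theorem 1(c)? For integers $\lambda\ge2$ it lies between the orders $\lambda/\epsilon$ and $\lambda^4\epsilon^{-2}\ln^4(\lambda/\epsilon)$.
2. Is $\gamma=O(\lambda)$? This would say that, on these matrices, the redundancy assumption of Bertsimas and Teo can be removed at a constant loss.
3. Can the guarantees for large demands be attained by a deterministic primal-dual algorithm?
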